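\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ddsic}{\textup{\texttt{DDSIC}}}
\newcommand{\mff}{\textup{\texttt{MFF}}}
\newcommand{\ra}{\textup{\texttt{RA}}}
\newcommand{\mvv}{\textup{\texttt{maxViVa}}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Optimal Referral Auctions from a Single Envelope Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an item is sold over a network, the buyers decide both what to bid and whom to invite. Bhattacharya, Dave, Dey, and Nath proved two central results in this setting. They characterized the truthful randomized auctions, and they identified the referral auction with the largest expected revenue on a given referral tree, under truthful reports and i.i.d.\ bounded valuations with a monotone hazard rate. In this paper, we derive both results from one elementary lemma. Applied to a buyer, the lemma gives the characterization. Applied to a \emph{seller} who has a fictitious cost for the item, it gives the optimal auction, without the usual identity between revenue and virtual surplus. The same argument finds the optimal referral auction, again on a given tree under truthful reports, for any independent bounded valuations with continuous distribution functions. It needs no ironing.
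\end{abstract}

\section{Introduction}

The theory of selling a single item answers two questions: which auctions are truthful, and which of them earns the most. Myerson~\cite{Mye} settled both for a fixed set of bidders. On a network, however, a bidder learns of the sale only through an invitation, and she may prefer to keep her competitors uninformed. Mechanisms for this setting are called \emph{diffusion auctions}~\cite{LHZZ}.

Bhattacharya et al.~\cite{BDDN} took up both questions on networks. Their answer to the first uses subgradients of convex functions. Their answer to the second, for the class of \emph{referral auctions}, follows Myerson: it passes to interim allocations and payments, converts revenue into virtual surplus by exchanging two integrals, and maximizes that surplus pointwise.

We observe that the second question is an instance of the first. Take any referral auction, give the seller a cost $c$, and let him raise its prices as he sees fit. No cost type envies the choice of another, so the seller behaves like a truthful bidder. The formula that determines a bidder's payment then determines his revenue: it is the integral over $c$ of the probability of a sale. It remains to find the auction that sells most often.

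\subsection{Our contributions}

We prove both theorems from first principles, using no result of~\cite{BDDN} or~\cite{Mye}. In detail:
\begin{enumerate}
\item For valuations ranging over an interval that starts at $0$, we derive the characterization of truthful randomized diffusion auctions~\cite[Theorems 1--3 and Corollary 1]{BDDN} from Lemma~\ref{lem:env} (Theorem~\ref{thm:char}).
\item We apply that lemma to the seller (Lemma~\ref{lem:seller}). This is the step we believe to be new. It gives the optimality theorem~\cite[Theorem 9]{BDDN} for i.i.d.\ bounded valuations with a monotone hazard rate, together with uniqueness (Theorem~\ref{thm:opt}).
\item Lemma~\ref{lem:seller} uses neither densities nor hazard rates. Hence it also handles independent bounded valuations with arbitrary continuous distribution functions (Theorem~\ref{thm:gen}). The non-i.i.d.\ case was left open in~\cite[\S6.4]{BDDN}.
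\end{enumerate}
Like the optimization problem in~\cite{BDDN}, items 2 and 3 compare revenues on a fixed referral tree under truthful reports.

\subsection{Related work}

Li et al.~\cite{LHZZ} introduced the network model, and Li, Hao, and Zhao~\cite{LHZ} characterized its deterministic truthful auctions. Zhang, Zheng, and Zhao~\cite{ZZZ} study revenue beyond referral auctions. Huang et al.~\cite{HHFGL} show that the optimal referral auction, when tuned to the \emph{reported} tree, can reward withholding invitations. We therefore neither use nor endorse the separate assertion in~\cite{BDDN} that every referral auction is truthful.

Lemma~\ref{lem:env} is classical. It is Myerson's lemma~\cite{Mye}, a case of the envelope theorem~\cite{MS}, and its proof by Riemann sums is folklore; Apt and Heering~\cite{AH} discuss its various proofs. Our proof of Theorem~\ref{thm:char} is thus only a streamlining.

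The closest work on revenue is that of Bulow and Roberts~\cite{BR}, who read an auction as monopoly pricing and virtual valuations as marginal revenues. For regular priors their route is also short. It rests on a further identity, between revenue and the winner's marginal revenue, and it needs ironing when the priors are irregular. Ours reuses the lemma that is already needed for truthfulness, and it needs no ironing. Theorem~\ref{thm:gen} could also be obtained from ironing~\cite{Mye} or from the generalized virtual valuations of Monteiro and Svaiter~\cite{MoS}, so our contribution there is the proof.

The ingredients of Lemma~\ref{lem:seller} have precedents. That profit falls with cost at the rate of sales is Hotelling's lemma. Offering the best price above a threshold is the idea of Ronen's auction~\cite{Ron}. Integrating over a fictitious outside option parallels Whittle's proof of the Gittins index theorem~\cite{Whi}.

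\section{Problem Setup}

A seller $s$ and a set $N$ of agents form the nodes of a directed graph $G$. Agent $i$ has a type $(v_i,r_i)$. Her valuation $v_i$ lies in an interval $\mathcal V_i$ with least element $0$. Her set of out-neighbors $r_i$ lies in a family $\mathcal R_i$ that is closed under taking subsets. She may report any valuation in $\mathcal V_i$ and any subset of $r_i$. Only the agents reachable from $s$ along reported edges take part.

\begin{definition}[Diffusion Auction]
A \emph{diffusion auction} maps the reports of the reachable agents to a winning probability $g_i$ and a payment $p_i\in\mathbb R$ for every agent $i$.
\end{definition}

Every property in the next section concerns one agent $i$ and one profile of the others' reports, and it is required for all such pairs. We fix a pair and write $g(v,r)$ and $p(v,r)$ for the winning probability and payment of $i$ when she reports $(v,r)$. Her utility from a truthful report is
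\[
U(v,r):=v\,g(v,r)-p(v,r).
\]

\section{Notions of Truthfulness}

An agent can misreport her valuation, her neighbors, or both. The first definition treats these deviations together, and the second separates them. All conditions are quantified over $v,v'\in\mathcal V_i$ and $r'\subseteq r\in\mathcal R_i$.

\begin{definition}[Incentive Compatibility~\cite{LHZ}]
A diffusion auction is \emph{IC} if $U(v,r)\ge v\,g(v',r')-p(v',r')$.
\end{definition}

\begin{definition}[Diffusion Dominant Strategy Incentive Compatibility~\cite{BDDN}]
A diffusion auction is \ddsic{} if
\begin{enumerate}
\item[\textup{(V)}] $U(v,r)\ge v\,g(v',r)-p(v',r)$, and
\item[\textup{(F)}] $U(v,r)\ge U(v,r')$.
\end{enumerate}
\end{definition}

\section{Characterization of Truthful Auctions}

The characterization is stated in terms of the following conditions.

\begin{definition}[Monotone and Forwarding-Friendly~\cite{BDDN}]
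A diffusion auction is \mff{} if, for all $v\in\mathcal V_i$ and $r'\subseteq r\in\mathcal R_i$,
\begin{enumerate}
\item[\textup{(a)}] $g(\cdot,r)$ is non-decreasing,
\item[\textup{(b)}] $p(v,r)=p(0,r)+v\,g(v,r)-\int_0^v g(y,r)\dd y$, and
\item[\textup{(c)}] $p(0,r')-p(0,r)\ge\int_0^v\big(g(y,r')-g(y,r)\big)\dd y$.
\end{enumerate}
\end{definition}

We begin with the lemma on which the whole paper rests.

\begin{lemma}[Envelope]\label{lem:env}
Let $I$ be an interval with least element $0$, let $a,m:I\to\mathbb R$, and put $u(x)=x\,a(x)-m(x)$. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $u(x)\ge x\,a(y)-m(y)$ for all $x,y\in I$.
\item[\textup{(ii)}] $a$ is non-decreasing, and $u(x)=u(0)+\int_0^x a(y)\dd y$ for all $x\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x\,a(y)-m(y)=u(y)+(x-y)a(y)$, statement (i) says that
\begin{equation}\label{eq:sandwich}
(y-x)\,a(x)\le u(y)-u(x)\le (y-x)\,a(y)\qquad\text{whenever }x<y.
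\end{equation}
Clearly (ii) implies~\eqref{eq:sandwich}. Conversely, \eqref{eq:sandwich} makes $a$ non-decreasing, and hence Riemann integrable on $[0,x]$. Summing~\eqref{eq:sandwich} over any partition of $[0,x]$ places $u(x)-u(0)$ between the lower and the upper Riemann sum of $a$. So it equals the integral.
\end{proof}

\begin{theorem}[IC $\Leftrightarrow$ \ddsic{} $\Leftrightarrow$ \mff{}]\label{thm:char}
For every diffusion auction, randomized or not, the properties IC, \ddsic{}, and \mff{} are equivalent.
\end{theorem}

\begin{proof}
IC gives (V) by taking $r'=r$, and (F) by taking $v'=v$. Conversely, (F) and (V) give $U(v,r)\ge U(v,r')\ge v\,g(v',r')-p(v',r')$, which is IC.

Condition (b) can be written as $U(v,r)=-p(0,r)+\int_0^v g(y,r)\dd y$. Hence (V) is equivalent to (a) and (b), by Lemma~\ref{lem:env} applied for each $r$. Substituting this expression for $U$ turns (F) into (c).
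\end{proof}

\section{Bayesian Setup and Optimal Referral Auction}

From now on, the agents' valuations are independent, lie in $[0,b]$, and have continuous distribution functions known to the seller.

\subsection{Referral auctions}

A \emph{referral auction} (\ra)~\cite{BDDN} attaches each agent to her earliest inviter, which produces a tree rooted at $s$. We fix this tree and assume truthful reports. For each child $\ell$ of $s$, let $k_\ell$ be the size of her subtree and $V_\ell$ the largest valuation in it. The $V_\ell$ are independent and have continuous distribution functions $F_\ell$. We write $q_\ell:=1-F_\ell$.

At the first level, an \ra{} applies a measurable deterministic rule $\gamma$, with $\gamma_\ell(V)\in\{0,1\}$ non-decreasing in $V_\ell$ and $\sum_\ell\gamma_\ell\le1$. Child $\ell$ pays the seller\footnote{This is the payment in the optimization problem of~\cite[\S6.3]{BDDN}. The pseudocode there charges zero when only one candidate remains. At the first level this happens only if $s$ has a single child. On that reading every \ra{} on such a tree earns zero, and optimality is trivial.}
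\[
V_\ell\,\gamma_\ell(V)-\int_0^{V_\ell}\gamma_\ell(y,V_{-\ell})\dd y .
\]
The chosen child then keeps the item or resells it within her subtree, and so on down the tree. These later payments pass between agents, so the seller's revenue depends on $\gamma$ alone.

Define the \emph{threshold} $t_\ell:=\inf\{y:\gamma_\ell(y,V_{-\ell})=1\}$, or $t_\ell:=b$ if the set is empty. It is a function of $V_{-\ell}$. Child $\ell$ is chosen if $V_\ell>t_\ell$ and is not chosen if $V_\ell<t_\ell$. She pays $t_\ell$ when chosen and nothing otherwise. Since $\Pr(V_\ell=t_\ell)=0$, the expected revenue of an \ra{} $A$ is
\begin{equation}\label{eq:rev}
\Rev(A)=\sum_\ell\E\big[t_\ell\,q_\ell(t_\ell)\big].
\end{equation}

\subsection{A seller with a cost}

Suppose that parting with the item costs the seller $c\in[0,b]$, and that he may raise the thresholds of $A$ but not lower them. He then offers child $\ell$ a price
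\begin{equation}\label{eq:best}
x_\ell(c)\in\operatorname*{arg\,max}_{t_\ell\le x\le b}\ (x-c)\,q_\ell(x),
\end{equation}
chosen as a measurable function of $t_\ell$. The largest maximizer is one such choice, because it is non-decreasing in $t_\ell$. His probability of a sale is
\[
S_A(c):=\Pr\big(V_\ell>x_\ell(c)\text{ for some }\ell\big).
\]

\begin{lemma}[Revenue from Sales]\label{lem:seller}
Every \ra{} $A$ satisfies $\Rev(A)\le\int_0^b S_A(c)\dd c$. Equality holds if and only if, almost surely, each $t_\ell$ is itself a maximizer in~\eqref{eq:best} for $c=0$.
\end{lemma}

\begin{proof}
The events $V_\ell>x_\ell(c)$ are disjoint, since each forces $\gamma_\ell=1$, and $x_\ell(c)$ is independent of $V_\ell$. So the probability of a sale and the expected receipts are
\[
S_A(c)=\sum_\ell\E\big[q_\ell(x_\ell(c))\big],\qquad
R(c):=\sum_\ell\E\big[x_\ell(c)\,q_\ell(x_\ell(c))\big].
\]
By~\eqref{eq:best}, a seller with cost $c$ gains nothing by using the prices meant for cost $c'$:
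\[
R(c)-c\,S_A(c)\ \ge\ R(c')-c\,S_A(c').
\]
This is statement (i) of Lemma~\ref{lem:env} with $a=-S_A$ and $m=-R$. Therefore
\[
R(b)-b\,S_A(b)=R(0)-\int_0^b S_A(c)\dd c .
\]
The left side is zero, because the maximum in~\eqref{eq:best} is zero at $c=b$. Finally, comparing~\eqref{eq:rev} with $R(0)$ term by term gives $\Rev(A)\le R(0)$ and the condition for equality.
\end{proof}

\subsection{The optimal referral auction for i.i.d.\ valuations}

Let the valuations be i.i.d.\ with distribution $F$, support $[0,b]$, and a density $f$ with a \emph{monotone hazard rate} (MHR): $f/(1-F)$ is non-decreasing. In particular, $f>0$ on $(0,b)$. Then $F_\ell=F^{k_\ell}$ has density $f_\ell=k_\ell F^{k_\ell-1}f$. The \emph{virtual valuation} of $\ell$ is $w_\ell(x):=x-q_\ell(x)/f_\ell(x)$ on $(0,b)$, extended to the endpoints by one-sided limits.

\begin{definition}[Maximum Virtual Valuation Auction~\cite{BDDN}]
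At the first level, \mvv{} chooses a child with the largest $w_\ell(V_\ell)$ if that number is non-negative, and chooses nobody otherwise.
\end{definition}

\begin{theorem}\label{thm:opt}
On every fixed referral tree, with truthful reports and i.i.d.\ MHR valuations supported on $[0,b]$, \mvv{} is an \ra{} of maximum expected revenue. Every optimal \ra{} agrees with it almost surely at the first level.
\end{theorem}

\begin{proof}
\emph{Part 1: the seller's prices.} Summing a geometric series, as in~\cite{BDDN}, gives
\[
w_\ell(x)=x-\frac{1-F(x)}{f(x)}\cdot\frac1{k_\ell}\sum_{j=0}^{k_\ell-1}F(x)^{-j}.
\]
Both factors of the subtracted term are positive and non-increasing. So $w_\ell$ is strictly increasing, and \mvv{} is an \ra. Let $P_\ell(c):=\inf\{x:w_\ell(x)\ge c\}$, or $b$ if the set is empty. The profit $(x-c)q_\ell(x)$ is absolutely continuous, with derivative $(c-w_\ell(x))f_\ell(x)$ almost everywhere. It thus rises strictly up to $P_\ell(c)$ and falls strictly afterwards. Hence $x_\ell(c)=\max\{t_\ell,P_\ell(c)\}$.

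\smallskip\noindent
\emph{Part 2: optimality.} By Part 1, up to a null event, a sale at cost $c$ occurs exactly when $A$ chooses a child whose virtual valuation is at least $c$. With $W^*:=\max_\ell w_\ell(V_\ell)$, Lemma~\ref{lem:seller} gives
\begin{equation}\label{eq:chain}
\Rev(A)\ \le\ \int_0^b S_A(c)\dd c\ \le\ \int_0^b\Pr(W^*\ge c)\dd c .
\end{equation}
For \mvv{}, the first inequality is tight because $t_\ell\ge P_\ell(0)$. The second is tight because the chosen child attains $W^*$ whenever $W^*\ge0$. So \mvv{} is optimal.

\smallskip\noindent
\emph{Part 3: uniqueness.} An optimal $A$ makes both inequalities in~\eqref{eq:chain} tight. By the first, $t_\ell\ge P_\ell(0)$ almost surely, so $A$ chooses nobody when $W^*<0$. Let $W_A$ be the virtual valuation of the child chosen by $A$, or $-\infty$ if there is none. By the second, $\Pr(W_A<c\le W^*)=0$ for almost every $c$, and hence on a countable dense subset of $[0,b]$. So $W_A=W^*$ almost surely when $W^*>0$. Ties among the $w_\ell(V_\ell)$ and $0$ have probability zero.
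\end{proof}

\paragraph{Illustration.} Let $s$ have two children, both leaves, with uniform valuations on $[0,1]$. Then $P_\ell(c)=(1+c)/2$. At cost $c$, \mvv{} sells unless both valuations fall below this price. Its revenue is $\int_0^1\big(1-(1+c)^2/4\big)\dd c=5/12$.

\paragraph{Other supports.} The support $[0,b]$ is the assumption of~\cite{BDDN}, but it is not essential. If the support starts above $0$, set $w_\ell=-\infty$ below it, where profit increases with the price. If $b=\infty$, allow the price $\infty$, with profit zero. MHR gives an exponential tail, so $0\le R(c)-cS_A(c)\le\E(\max_\ell V_\ell-c)^+\to0$ as $c\to\infty$. This limit replaces the evaluation at $c=b$ in Lemma~\ref{lem:seller}.

\subsection{Extension to non-i.i.d.\ agents}

Without MHR, virtual valuations need not be monotone, and without densities they need not exist. Lemma~\ref{lem:seller} is unaffected. Call a maximizer of $(x-c)q_\ell(x)$ over $[0,b]$ a \emph{monopoly price at cost $c$}, and let $P_\ell(c)$ be the largest one. Give child $\ell$ the \emph{score}
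\[
\sigma_\ell(x):=\sup\{c\in[0,b]:P_\ell(c)<x\},\qquad \sup\emptyset:=-\infty .
\]
Let $M$ choose the child with the largest score $\sigma_\ell(V_\ell)$ if that score is non-negative, and nobody otherwise. Ties are broken in a fixed order. Scores are non-decreasing, so $M$ is an \ra.

\begin{theorem}\label{thm:gen}
On every fixed referral tree, with truthful reports and independent valuations in $[0,b]$ having continuous distribution functions, $M$ is an \ra{} of maximum expected revenue. This revenue is $\int_0^b Q(c)\dd c$, where $Q(c):=1-\prod_\ell F_\ell(P_\ell(c))$.
\end{theorem}

\begin{proof}
\emph{Part 1: upper bound.} For any \ra{} $A$, take the largest maximizer in~\eqref{eq:best}. Then $x_\ell(c)\ge P_\ell(c)$, so $S_A\le Q$. Lemma~\ref{lem:seller} gives $\Rev(A)\le\int_0^bQ(c)\dd c$.

\smallskip\noindent
\emph{Part 2: the seller's prices under $M$.} Since $q_\ell$ is non-increasing,
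\begin{equation}\label{eq:cross}
(x-c)q_\ell(x)-(y-c)q_\ell(y)\quad\text{is non-decreasing in $c$ whenever }x\ge y .
\end{equation}
It follows that $P_\ell$ is non-decreasing. Indeed, if $c<d$ and $P_\ell(c)>P_\ell(d)$, then~\eqref{eq:cross} makes $P_\ell(c)$ a monopoly price at cost $d$ that exceeds the largest one.

Every threshold $t$ of $\ell$ under $M$ lies in the closure of the range of $P_\ell$. If $t=b$, this holds because $P_\ell(b)=b$. If $t<b$ were outside the closure, $\sigma_\ell$ would be constant near $t$, so $\ell$ would be chosen throughout a neighborhood of $t$ in $[0,b]$. This contradicts the definition of $t$ when $t>0$, and it contradicts $\sigma_\ell(0)=-\infty$ when $t=0$. By compactness and the continuity of $q_\ell$, $t$ is therefore a monopoly price at some cost $d\in[0,b]$.

By~\eqref{eq:cross}, $t$ is a maximizer in~\eqref{eq:best} for every $c\le d$, including $c=0$. For $c>d$, we have $P_\ell(c)\ge P_\ell(d)\ge t$. So we may take $x_\ell(c)=\max\{t_\ell,P_\ell(c)\}$ for all $c$, and Lemma~\ref{lem:seller} holds with equality.

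\smallskip\noindent
\emph{Part 3: $M$ attains the bound.} Let $\sigma^*:=\max_\ell\sigma_\ell(V_\ell)$. If $\sigma^*>c$, the chosen child has $V_\ell>P_\ell(c)$, because $P_\ell$ is non-decreasing. If some child has $V_\ell>P_\ell(c)$, then $\sigma^*\ge c$. Hence
\[
\Pr(\sigma^*>c)\le S_M(c)\le Q(c)\le\Pr(\sigma^*\ge c).
\]
The two ends differ for at most countably many $c$. So $\Rev(M)=\int_0^bS_M(c)\dd c=\int_0^bQ(c)\dd c$.
\end{proof}

\section{Summary and Open Directions}

We obtained the characterization of truthful diffusion auctions and the optimality of \mvv{} by applying one lemma twice, first to a buyer and then to the seller. The second application needs only independent bounded valuations with continuous distribution functions, so it also gives the optimal referral auction without the i.i.d.\ and MHR assumptions. Both revenue theorems take the referral tree as given. It would be interesting to know whether a seller's cost also helps when the tree is unknown and the incentive to invite must be enforced.

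\end{document}
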